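# Procrastination Under Ignorance: How Far AIXI Can Do Without Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wyeth and Hutter extend AIXI to general utility functions, evaluated by a Choquet integral, and assume continuity so that an optimal policy exists. We show that under any universal mixture this assumption can be dropped for all bounded lower semicomputable utilities. The reason is a lower bound on the cost of delay. A policy that expects to gain $R$ after time $N$ misses the optimal value by at least $cR-\sum_{t>N}2^{-K(t)}$, where $c>0$ depends only on the utility and the mixture. The bound is tight up to constant factors, and it implies that limits of finite-lifetime optimal policies are optimal. We then construct four examples with no optimal policy. In the first, the semimeasure loss is valued with any given computable positive degree of optimism. In the second, the prior is only universally dominant. In the third, the utility is a difference of two lower semicomputable functions. In the fourth, for a suitable reference machine, it is the limit superior of the average reward.

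## 1 Introduction

The AIXI agent [Hut05] acts optimally with respect to a Bayesian mixture of all lower semicomputable (l.s.c.) environments. Wyeth and Hutter [WH25] replace its discounted reward sum by a utility function on histories. The mixture is only a semimeasure, and they propose to read its missing mass as ignorance, valued pessimistically by the Choquet integral. They obtain an optimal policy when the utility is continuous. In this paper we ask how far that restriction can be relaxed.

**Motivation.** A continuous utility is determined, to any given accuracy, by a fixed number of time steps. This excludes goals as simple as "eventually observe a proof of the conjecture." The obstacle to admitting such goals is procrastination. If pressing a button at time $t$ is worth $1-1/t$, then waiting always helps and no policy is optimal [WH25, Ex.15].

This argument assumes that the agent is certain the interaction will continue, which AIXI is not. A risk of termination does not obviously remove the problem, though. The risk is summable over time, so a patient agent can wait until almost none remains. Moreover, an l.s.c. utility can simulate the mixture and try to compensate the agent for waiting. We show that no bounded l.s.c. utility succeeds in doing so.

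**Main contribution.** For every universal mixture and every bounded l.s.c. utility, we prove a lower bound on the Choquet value lost by postponing gains (Theorem 8). It is tight up to constant factors (Proposition 9). Consequently, an optimal policy exists without continuity or discounting (Corollary 10).

We then show that existence can fail under each of the following changes:

- mixing the Choquet integral with any computable positive amount of optimism, for every universal mixture (Theorem 12);
- replacing the mixture by a universally dominant l.s.c. prior (Proposition 13);
- allowing a difference of two bounded l.s.c. utilities, with one such utility failing for all universal mixtures (Proposition 14);
- taking the upper average reward as the utility, for a suitable reference machine (Theorem 15).

The first of these bears on a concern raised in [WH25], that imprecise probability does not itself justify pessimism. Among Hurwicz rules with a computable parameter, only complete pessimism yields an optimal policy for every bounded l.s.c. utility.

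## 2 Background

**Existence of optimal policies.** Lattimore and Hutter [LH14] prove existence for summable discounts, and [WH25] extends their compactness argument to continuous utilities. These arguments apply to every environment and do not use universality. We know of no earlier existence theorem for AIXI that covers discontinuous l.s.c. utilities in general.

**Infinite horizons.** It is classical that optimal policies need not exist for undiscounted nonnegative rewards, and that a policy satisfying the Bellman equation can postpone its payoff forever [DS65, Bla67]. See [FPSV26] for recent non-existence results under finitely additive evaluations. Hutter [Hut05, Sec.5.7] discusses the laziness of infinite-lifetime limits in universal AI, and suggests $2^{-K(t)}$ as a universal discount. The tail of that discount appears in our bound although we impose no discount.

**Omega operators.** The closest precedent is due to Downey, Hirschfeldt, Miller and Nies [DHMN05]; see also [Bar17, Sec.5.3]. They show that the relativized halting probability is a discontinuous, lower semicontinuous function of the oracle which nevertheless attains its supremum. Their objective is itself universal and is maximized over single sequences. Here the utility is arbitrary, the maximization is over interactive policies, and the conclusion is quantitative.

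**Constructing environments.** Our main proof uses a copy of the prior restricted to favored histories, an idea taken from the dogmatic prior of Leike and Hutter [LH15]. They give such a copy large weight by changing the prior. We must work with whatever weight the given prior assigns. For this we use the recursion theorem to control one summand of a universal sum, a familiar technique in the study of halting probabilities [KS01, DHMN05]. Wood, Sunehag and Hutter [WSH11] separate universal mixtures from universally dominant semimeasures. Our results give that distinction a decision-theoretic consequence.

## 3 Mathematical Preliminaries

**Notation.** The action set $\mathcal A$ and percept set $\mathcal E$ are finite, and $\mathcal H=\mathcal A\times\mathcal E$. We write $\epsilon$ for the empty string, $\ell(h)$ for length, and $\sqsubseteq$ and $\sqsubset$ for prefix and proper prefix. The indicator of $S$ is $I_S$. With $K$ denoting prefix complexity, put
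$$\Gamma_N:=\sum_{t>N}2^{-K(t)}.$$
By Kraft's inequality, $\Gamma_N\to0$.

**Definition 1 (lower semicomputable).** A function on strings is l.s.c. if it is the limit of a nondecreasing computable sequence of rational-valued functions. A function $u:\mathcal H^\infty\to[0,1]$ is l.s.c. if there is a computably enumerable (c.e.) set $Z\subseteq\mathcal H^*\times\mathbb Q$ with
$$u(\omega)=\sup\{q:(g,q)\in Z,\ g\sqsubset\omega\}.$$

This agrees with [WH25], where the approximating machine reads $\omega$ from a tape. We rescale bounded utilities to $[0,1]$ throughout.

**History-based reinforcement learning.** An *environment* is a function $\nu:\mathcal H^*\to[0,1]$ with $\nu(h)\ge\sum_e\nu(hae)$ for all $h$ and $a$. We allow $\nu(\epsilon)<1$. Resetting $\nu(\epsilon)$ to 1 would shift the values of all policies by the same constant.

A *policy* $\pi$ assigns a probability distribution $\pi(\cdot|h)$ on $\mathcal A$ to every history. Thus policies may randomize, but always act. Write $\pi[h]:=\prod_{t\le\ell(h)}\pi(a_t|h_{<t})$ and $\nu^\pi(h):=\nu(h)\pi[h]$. The policies form a compact metrizable space under pointwise convergence.

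In all examples, $\mathcal A=\mathcal E=\{0,1\}$. For an action string $x$, let $\langle x\rangle_0$ be the history with actions $x$ and all percepts 0. For $x\neq\epsilon$, let $\langle x\rangle_1$ be the same history with its last percept changed to 1. Along any action sequence $\mathbf a\in\mathcal A^\infty$,
$$\sum_{\epsilon\ne x\sqsubset\mathbf a}\nu(\langle x\rangle_1)\le\nu(\epsilon).\tag{1}$$

**Definition 2 (universal mixture).** A *universal mixture* is a sum $\xi=\sum_iw_i\nu_i$, where $(\nu_i)$ is a uniformly l.s.c. list of all l.s.c. environments, the weights $w_i>0$ are uniformly l.s.c., and $\sum_iw_i\le1$. An l.s.c. environment is *universally dominant* if it is at least a positive multiple of each l.s.c. environment.

Let $(\mu_j)_{j\ge1}$ be the standard uniformly l.s.c. list, in which $\mu_j$ is the environment lower semicomputed by program $j$ whenever there is one [Hut05]. A *reference machine* is a universal prefix machine $U$. It defines AIXI's usual mixture $\sum_j2^{-K_U(j)}\mu_j$.

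We use two standard facts.

- *Recursion theorem.* For any uniformly l.s.c. family of environments $(\sigma_j)$, there is a $j$ with $\mu_j=\sigma_j$.
- *Coding theorem* [LV08]. Every computable, nonnegative, summable sequence is $O(2^{-K(t)})$.

**Lemma 3 (isolating one environment).** For every universal mixture $\xi$ there are a computable sequence of rationals $\theta_j\in(0,\frac12)$ and uniformly l.s.c. environments $\rho^j$ such that $\xi=\rho^j+2\theta_j\mu_j$ for all $j$.

*Proof.* The environment $\sum_k2^{-k}\mu_k$ equals some $\nu_i$. Fix a rational $0<c<w_i$, and set $2\theta_j:=c2^{-j}$ and
$$\rho^j:=\sum_{k\ne i}w_k\nu_k+(w_i-c)\nu_i+c\sum_{k\ne j}2^{-k}\mu_k.\qquad\square$$

## 4 Value Functions without Continuity

By [WH25, Thm.7], there is a unique measure $P_{\nu^\pi}$ on $\mathcal H^*\cup\mathcal H^\infty$ that gives mass $\nu^\pi(h)$ to the set of histories with prefix $h$. For a bounded measurable $v$ on this space, let
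$$V^\pi_{\nu,v}:=\int v\,dP_{\nu^\pi},\qquad V^*_{\nu,v}:=\sup_\pi V^\pi_{\nu,v}.$$
A policy is *optimal* if it attains this supremum.

A utility $u$ on $\mathcal H^\infty$ has a pessimistic extension to finite histories, $\underline u(h):=\inf_{\omega\sqsupset h}u(\omega)$. Its optimistic extension $\overline u$ is defined by the supremum. The Choquet integral of $u$ against $\nu^\pi$ equals $V^\pi_{\nu,\underline u}$ [WH25, Lem.12], which we call the *Choquet value*.

**Definition 4 (monotone utility).** A function $v:\mathcal H^*\cup\mathcal H^\infty\to[0,1]$ is *monotone* if $v(\omega_{1:n})$ is nondecreasing in $n\geq0$ and converges to $v(\omega)$, for every $\omega$. It is l.s.c. if it is l.s.c. on $\mathcal H^*$. Its *gains* are $\Delta v(\epsilon):=v(\epsilon)$ and $\Delta v(hae):=v(hae)-v(h)$.

The gains of an l.s.c. monotone utility need not be l.s.c.

**Lemma 5 ($\underline u$ is monotone).** If $u:\mathcal H^\infty\to[0,1]$ is l.s.c., then $\underline u$ is monotone and l.s.c.

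*Proof.* By compactness, $\underline u(h)>q$ exactly when $h\mathcal H^\infty$ is covered by finitely many cylinders $g\mathcal H^\infty$ with $(g,q')\in Z$ and $q'>q$. This is a c.e. condition. The sequence $\underline u(\omega_{1:n})$ is nondecreasing and at most $u(\omega)$. If $u(\omega)>q$, then some prefix $g$ of $\omega$ has $\underline u(g)>q$. $\square$

For monotone $v$, the utility of a history is the sum of the gains at its prefixes. Tonelli's theorem therefore gives
$$V^\pi_{\nu,v}=\sum_{h\in\mathcal H^*}\nu^\pi(h)\,\Delta v(h).\tag{2}$$
In particular, the value is nondecreasing in $\nu$ as well as in $v$.

**Future gains.** For $g\sqsupset h$, let $\pi[g|h]$ be the product of the probabilities of the actions in $g$ that follow $h$. Define
$$F_{\nu,v}(h):=\sup_\pi\sum_{g\sqsupset h}\nu(g)\,\pi[g|h]\,\Delta v(g).$$
Then $V^*_{\nu,v}=\nu(\epsilon)v(\epsilon)+F_{\nu,v}(\epsilon)$. Behavior in disjoint subtrees can be chosen independently, so
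$$F_{\nu,v}(h)=\max_a\sum_e\big[\nu(hae)\Delta v(hae)+F_{\nu,v}(hae)\big].\tag{3}$$
A policy is *greedy* if it only takes actions attaining this maximum. All these definitions scale with $\nu$, so we also apply them to positive multiples of environments.

**Lemma 6 (comparison).** Let $\nu\le\nu'$ be multiples of environments, let $v\le v'$ be monotone, and let $m\ge\nu(h)$. Then
$$m\,v(h)+F_{\nu,v}(h)\le m\,v'(h)+F_{\nu',v'}(h).$$

*Proof.* Fix $\pi$ and $n>\ell(h)$, and consider
$$m\,v(h)+\sum_{g\sqsupset h,\ \ell(g)\le n}\nu(g)\,\pi[g|h]\,\Delta v(g).$$
Expand the gains and collect terms. The coefficient of $v(h)$ is $m-\sum_{a,e}\pi(a|h)\nu(hae)\ge0$. The coefficient of each other $v(g)$ is nonnegative by the semimeasure inequality. So replacing $v$ by $v'$ does not decrease the expression. Since $\Delta v'\ge0$, neither does then replacing $\nu$ by $\nu'$. Take suprema over $n$ and $\pi$. $\square$

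The lemma does not require $m\ge\nu'(h)$, which will matter below.

## 5 The Cost of Delay

**Definition 7 (late gain).** Given a universal mixture $\xi$ and a monotone utility $v$, the expected gain of $\pi$ after time $N$ is
$$R^\pi_N:=\sum_{\ell(h)>N}\xi^\pi(h)\,\Delta v(h).$$

For a fixed policy, $R^\pi_N\to0$. Without continuity this convergence need not be uniform in $\pi$. Our main theorem shows that only substantially suboptimal policies can spoil it.

**Theorem 8 (cost of delay).** Let $\xi$ be a universal mixture and let $v$ be monotone and l.s.c., for instance $v=\underline u$ for an l.s.c. $u:\mathcal H^\infty\to[0,1]$. There is a constant $C$ such that, for every policy $\pi$ and every $N\ge0$,
$$V^*_{\xi,v}-V^\pi_{\xi,v}\ \ge\ \frac{R^\pi_N}{C}-\Gamma_N.$$

**Proof idea.** We build an environment that watches finite approximations of the decision problem. Whenever a policy takes the lead, the environment adds a small multiple of the prior along that policy's histories. Histories that have not yet received this bonus are credited with half of it when the leader is chosen. Hence gains on histories that never receive the bonus cost a proportional amount of value. Gains on histories that first receive it after stage $N$ are paid for by growth of the approximate optimal value after stage $N$. The coding theorem bounds this growth by $O(\Gamma_N)$.

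*Proof.* Write $V^\pi:=V^\pi_{\xi,v}$ and $V^*:=V^*_{\xi,v}$.

*Step 1: the environment.* For an arbitrary index $j$, take $\rho=\rho^j$ and $\theta=\theta_j$ from Lemma 3.

Choose computable rational approximations $\phi_s\uparrow\rho$ with $\phi_s\ge0$ and $\phi_s(h)=0$ for $\ell(h)>s$. Let $\rho_s$ vanish beyond length $s$, and define its other values by backward induction:
$$\rho_s(h):=\max\Big\{\phi_s(h),\ \max_a\sum_e\rho_s(hae)\Big\}.$$
These are environments, and $\rho_s\uparrow\rho$. Similarly, by maximizing nonnegative lower approximations to $v$ over prefixes of length at most $s$, we obtain computable rational monotone utilities $v_s$ that increase to $v$ on $\mathcal H^*$.

Start with $T_0:=\emptyset$. At stage $s$ we have a finite prefix-closed set $T_s$, and we put
$$\eta_s:=\rho_s\cdot(1+\theta+\theta I_{T_s}),\qquad F_s:=F_{\eta_s,v_s},\qquad W_s:=V^*_{\eta_s,v_s}.$$
Because $T_s$ is prefix-closed, $\eta_s$ is a multiple of an environment. It has finite support, so $F_s$ and $W_s$ can be computed exactly from (3). Let $\pi_s$ be the deterministic policy that always takes the first maximizing action. It attains $W_s$. Set
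$$B_s:=\{h:\ell(h)\le s,\ \pi_s[h]=1\},\qquad T_{s+1}:=T_s\cup B_s.$$

The set $T:=\bigcup_sT_s$ is c.e. and prefix-closed. Thus $\rho I_T$ is an l.s.c. environment, uniformly in $j$. By the recursion theorem, fix $j$ with $\mu_j=\rho I_T$. Then
$$\xi=\rho\cdot(1+2\theta I_T),\qquad\eta:=\lim_s\eta_s=\rho\cdot(1+\theta+\theta I_T).$$
So $\eta=\xi$ on $T$, and $\eta=(1+\theta)\xi$ off $T$.

*Step 2: gains outside $T$.* The sequence $W_s$ is nondecreasing. Since $\eta_s^{\pi_s}$ is supported on $B_s\subseteq T$, where $\eta_s\le\xi$, we have
$$W_s=V^{\pi_s}_{\eta_s,v_s}\le V^{\pi_s}_{\eta_s,v}\le V^{\pi_s}\le V^*.$$
For all $\pi$ and $n$ we also have $\sum_{\ell(h)\le n}\eta_s^\pi(h)\Delta v_s(h)\le W_s$. Letting $s\to\infty$ and then $n\to\infty$ shows that $V^*_{\eta,v}\le\lim_sW_s$. Finally, $\eta\ge\xi$ gives $V^*\le V^*_{\eta,v}$. Hence
$$W_s\uparrow V^*=V^*_{\eta,v}.\tag{4}$$
Applying (2) to $V^\pi_{\eta,v}\le V^*$, we obtain, for every $\pi$,
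$$\theta\sum_{h\notin T}\xi^\pi(h)\Delta v(h)\le V^*-V^\pi.\tag{5}$$

*Step 3: late gains inside $T$.* Fix $N$ and let $T':=\bigcup_{s\ge N}B_s$. For $h\in T'$, let $\tau(h)$ be the least $s\ge N$ with $h\in B_s$. If $h\in T$ and $\ell(h)>N$, then $h$ lies in no $B_s$ with $s<N$. Thus $h\in T'$ and $h\notin T_{\tau(h)}$.

Define
$$\zeta(h):=\begin{cases}(1+2\theta)\rho(h)&\text{if }\ell(h)\le N,\\(1+\theta)\rho(h)&\text{if }\ell(h)>N.\end{cases}$$
This is a multiple of an environment, and the preceding observation gives
$$\eta_{\tau(h)}(h)\le\zeta(h)\quad\text{for all }h\in T'.\tag{6}$$
Put
$$G_s(h):=\zeta(h)v_s(h)+F_s(h),\qquad G(h):=\zeta(h)v(h)+F_{\eta,v}(h).$$
By (6) and Lemma 6 with $m=\zeta(h)$, every $h\in T'$ satisfies
$$G_{\tau(h)}(h)\le G(h)\quad\text{and}\quad G_{\tau(h)}(h)\le G_s(h)\ \text{ for }s\ge\tau(h).\tag{7}$$
For $h\in T'$, define
$$D(h):=G(h)-G_{\tau(h)}(h),\qquad d(h):=\big(\eta(h)-\zeta(h)\big)\Delta v(h),$$
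and let both vanish off $T'$. Both are nonnegative. We claim that, for all $h$ and $a$,
$$D(h)\ge\sum_e\big[D(hae)+d(hae)\big].\tag{8}$$

If no $hae$ lies in $T'$, the right side is zero. Otherwise $h$ and all the $hae$ lie in $T'$. The number $s:=\tau(hae)$ is then independent of $e$, it is at least $\tau(h)$, and $\pi_s$ takes action $a$ at $h$. Let $L:=\zeta(h)-\sum_e\zeta(hae)\ge0$. Using (7), greediness of $\pi_s$, and (6) at each $hae$, we get
$$\begin{aligned}G_{\tau(h)}(h)\le G_s(h)&=\zeta(h)v_s(h)+\sum_e\big[\eta_s(hae)\Delta v_s(hae)+F_s(hae)\big]\\&\le\zeta(h)v_s(h)+\sum_e\big[\zeta(hae)\Delta v_s(hae)+F_s(hae)\big]\\&=L\,v_s(h)+\sum_eG_s(hae).\end{aligned}$$
On the other hand, (3) gives
$$\begin{aligned}G(h)&\ge\zeta(h)v(h)+\sum_e\big[\eta(hae)\Delta v(hae)+F_{\eta,v}(hae)\big]\\&=L\,v(h)+\sum_e\big[G(hae)+d(hae)\big].\end{aligned}$$
Subtracting, and using $v(h)\ge v_s(h)$, proves (8).

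Multiply (8) by $\pi[h]\pi(a|h)$ and sum over all $a$ and all $h$ of length less than $n$. The $D$ terms telescope. Dropping the nonnegative $D$ terms at length $n$ and letting $n\to\infty$ yields
$$\sum_{h\ne\epsilon}\pi[h]\,d(h)\le D(\epsilon).$$
Now $\tau(\epsilon)=N$ and $\zeta(\epsilon)=\eta(\epsilon)$. So $G(\epsilon)=V^*$ by (4), and $G_N(\epsilon)\ge W_N$. Also, $d(h)=\frac{\theta}{1+2\theta}\xi(h)\Delta v(h)$ whenever $h\in T$ and $\ell(h)>N$. Therefore
$$\frac{\theta}{1+2\theta}\sum_{h\in T,\ \ell(h)>N}\xi^\pi(h)\Delta v(h)\le V^*-W_N.\tag{9}$$

*Step 4: the rate.* The sequence $W_t-W_{t-1}$ is computable, nonnegative and summable. By (4) and the coding theorem, there is a constant $C_1$ such that, for all $N$,
$$V^*-W_N=\sum_{t>N}(W_t-W_{t-1})\le C_1\Gamma_N.$$
Together with (5) and (9), this gives
$$R_N^\pi\le\theta^{-1}(V^*-V^\pi)+(2+\theta^{-1})\,C_1\Gamma_N.\qquad\square$$

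The theorem says that a policy within $\delta$ of the optimal value has $R_N^\pi\le C(\delta+\Gamma_N)$. Neither term can be reduced by more than a constant factor.

**Proposition 9 (tightness).** Let $u(\omega)=1$ if $\omega$ contains percept 1, and $u(\omega)=0$ otherwise, and let $v=\underline u$. For every universal mixture there is a $c>0$ such that, for all $N$ and all $\delta\in[0,1]$, some policy within $\delta$ of the optimal value has $R^\pi_N\ge c(\delta+\Gamma_N)$.

*Proof.* Here $R_N^\pi$ is the $\xi^\pi$-mass of first seeing percept 1 after time $N$. The mixture dominates the l.s.c. environment that ignores the actions and emits $0^{t-1}1^\infty$ with probability $2^{-K(t)}$. So every policy has $R^\pi_N\ge c_1\Gamma_N$.

The mixture also dominates the environment $e_t=a_t$. So the policy $\pi'$ that plays $0^N1^\infty$ has $R_N^{\pi'}\ge c_2$, with $c_2>0$ independent of $N$.

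Let $\pi^*$ be optimal. Its existence follows from Theorem 8 alone, as Corollary 10 shows. Let $\pi$ toss a coin once, following $\pi'$ with probability $\delta$ and $\pi^*$ otherwise, so that $\pi[h]=\delta\pi'[h]+(1-\delta)\pi^*[h]$. It loses at most $\delta$, and $R_N^\pi\ge\max\{c_1\Gamma_N,c_2\delta\}$. $\square$

## 6 AIXI with Discontinuous Utility Function

The *lifetime-$n$ value* of a policy is the sum (2) restricted to $\ell(h)\le n$. It is the expected utility when the interaction is cut off at time $n$, and some deterministic policy maximizes it.

**Corollary 10 (existence).** Let $\xi$ be a universal mixture and let $v$ be monotone and l.s.c. This includes the Choquet value of every bounded l.s.c. utility.

1. If $V^{\pi_k}_{\xi,v}\to V^*_{\xi,v}$, then every limit point of $(\pi_k)$ is optimal.
2. Every limit point of lifetime-$n$ optimal policies, as $n\to\infty$, is optimal. In particular, a deterministic optimal policy exists.
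3. Every greedy policy is optimal, however it breaks ties.

*Proof.* Let $V_N^\pi=V^\pi-R_N^\pi$ be the lifetime-$N$ value, which is continuous in $\pi$.

(1) Pass to a subsequence converging to $\pi$. Theorem 8 gives
$$V_N^{\pi_k}\ge V^{\pi_k}-C(V^*-V^{\pi_k})-C\Gamma_N.$$
Letting $k\to\infty$ yields $V^\pi\ge V_N^\pi\ge V^*-C\Gamma_N$. Now let $N\to\infty$.

(2) If $\pi_n$ is lifetime-$n$ optimal, then $V^{\pi_n}\ge\sup_\pi V_n^\pi$, which increases to $V^*$ by equation (2). Apply part 1 and compactness of the set of deterministic policies.

(3) If $\pi$ is greedy, unfolding equation (3) for $k$ steps gives
$$V^*=V_k^\pi+\sum_{\ell(h)=k}\pi[h]F_{\xi,v}(h).$$
So some policy $\pi_k$ agrees with $\pi$ for $k$ steps and has value above $V^*-1/k$. These policies converge to $\pi$, and part 1 applies. $\square$

**Example 11 (the button).** Let $u=1-1/t$ if action 1 is first taken at time $t$, and $u=0$ if it is never taken. This is the utility behind [WH25, Ex.15]. It has no optimal policy in any environment that is a proper probability measure. It is l.s.c., however, so it has a Choquet-optimal policy under every universal mixture. Thus any normalization that removes the semimeasure loss, including Solomonoff's, destroys Corollary 10.

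**Note on computability.** By (4), the optimal value $V^*_{\xi,\underline u}$ is still l.s.c. So for universal mixtures and bounded utilities, both existence and the lower semicomputability of the optimal value in [WH25, Thm.16] survive without continuity.

## 7 Utilities without an Optimal Policy

Corollary 10 uses pessimism, the additive structure of the mixture, and lower semicomputability of the utility. We now test each of these.

**Optimism.** The Hurwicz rule [Hur51] with optimism $\alpha$ evaluates policies by the extension $u^\alpha:=(1-\alpha)\underline u+\alpha\overline u$. The case $\alpha=0$ is the Choquet value.

**Theorem 12 (any optimism permits procrastination).** For every universal mixture $\xi$ and every computable $\alpha\in(0,1]$, there is an l.s.c. $u:\mathcal H^\infty\to[0,1]$ such that no policy maximizes $V^\pi_{\xi,u^\alpha}$.

**Proof idea.** We repeatedly offer an unfavorable gamble with prize 1. Its availability makes termination worth $\alpha$. We also offer safe payments that increase to $\alpha$.

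*Proof.* By dominance there is a $c>0$ with $\xi(\langle y\rangle_0)\ge c$ for all $y$. By (1), the function $p(x):=\sum_{\epsilon\ne y\sqsubseteq x}\xi(\langle y\rangle_1)$ is bounded. Fix $x$ with $p(x)>\sup p-\alpha c$. Then
$$\xi(\langle y\rangle_1)\le p(y)-p(x)<\alpha c\quad\text{for all }y\sqsupset x.$$

Let $\omega_0$ have actions $x0^\infty$ and percepts $0^\infty$, and set $u(\omega_0):=0$. Every other $\omega$ has a shortest prefix $g$ that is not a prefix of $\omega_0$. With $y_n:=x0^n1$, define
$$u(\omega):=\begin{cases}\alpha(1-2^{-n})&\text{if }g=\langle y_n\rangle_0\text{ with }n\text{ even},\\1&\text{if }g=\langle y_n\rangle_1\text{ with }n\text{ odd},\\0&\text{for any other }g\text{ ending in percept }0,\\\alpha&\text{for any other }g\text{ ending in percept }1.\end{cases}$$
This function is l.s.c. On every finite prefix of $\omega_0$ we have $\underline u=0$ and $\overline u=1$, and hence $u^\alpha=\alpha$. After a history leaves $\omega_0$, its utility is fixed.

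When fed only percept 0, a policy induces a probability distribution on the time of its first departure from $x0^\infty$, possibly "never." The quantity
$$V^\pi_{\xi,u^\alpha}-\alpha\xi(\epsilon)=\int(u^\alpha-\alpha)\,dP_{\xi^\pi}$$
is the expectation of the following payoffs under that distribution.

| First departure | Payoff |
|---|---|
| Never, or within $x$ | at most $-\alpha c$ |
| By playing $y_n$, $n$ odd | $(1-\alpha)\xi(\langle y_n\rangle_1)-\alpha\xi(\langle y_n\rangle_0)$ |
| By playing $y_n$, $n$ even | $-\alpha2^{-n}\xi(\langle y_n\rangle_0)$ |

All payoffs are strictly negative, and those in the last row tend to zero. So the supremum $\alpha\xi(\epsilon)$ is not attained. $\square$

The function $u^\alpha$ in this proof is computable on finite histories. Read as an assignment of utilities to death, it also shows that Corollary 10 does not extend to arbitrary l.s.c. utilities under the death interpretation of [WH25].

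**Dominance.** For the next two results, let $g_t:=\langle0^{t-1}1\rangle_0$ for $t\ge1$.

**Proposition 13 (dominance is not enough).** There are a universally dominant l.s.c. environment and an l.s.c. utility in $[0,1]$ with no Choquet-optimal policy.

*Proof.* Let $\xi$ be a universal mixture. Define an environment $\sigma$ by $\sigma(\langle0^t\rangle_0):=1$ for $t\ge0$, by $\sigma(g_t):=1-\xi(g_t)$, and by zero elsewhere. Then $\xi':=(\xi+\sigma)/2$ dominates $\xi/2$. It is l.s.c., because $\xi'(g_t)=\frac12$ and $\sigma$ is computable at all other histories.

Let $u$ equal $1-1/t$ on $g_t\mathcal H^\infty$ and zero elsewhere. Its Choquet value is $\frac12\sum_t\pi[g_t](1-1/t)$, where $\sum_t\pi[g_t]\le1$. The supremum $\frac12$ is not attained. $\square$

**Beyond lower semicomputability.** A utility that may also revise its payments downward can cancel the risk of termination exactly.

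**Proposition 14 (differences of l.s.c. utilities).** There is a lower semicontinuous $u:\mathcal H^\infty\to[0,1]$, equal to a difference of two $[0,1]$-valued l.s.c. functions, that has no Choquet-optimal policy under any universal mixture.

*Proof.* Let $z$ range over the histories whose percept string is $1^i0$ for some $i=i(z)\ge1$. The histories $zg_t$ form a decidable prefix-free set. Let $S$ be the union of their cylinders. Set $u:=0$ off $S$, and on $zg_t\mathcal H^\infty$ let $u$ equal
$$b(z,t):=\Big(1-\frac1t\Big)\frac{4^{-i}}{\max\{4^{-i},\,\mu_i(zg_t)\}}.$$
Then $u$ is lower semicontinuous, and both $I_S$ and $I_S-u$ are l.s.c. A finite history that extends no $zg_t$ can be continued outside $S$ by appending percept 1 forever. Hence
$$V^\pi_{\xi,\underline u}=\sum_{z,t}\pi[zg_t]\,\xi(zg_t)\,b(z,t).$$

A universal mixture $\xi$ dominates the environment that emits $1^i0^\infty$ with probability $2^{-i}$. So $\xi(zg_t)\ge c2^{-i(z)}$ for some $c>0$. Since $\xi$ has infinitely many indices, we can choose $i$ with $\mu_i=\xi$ and $4^{-i}\le c2^{-i}$. Whenever $i(z)=i$, we then have
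$$\xi(zg_t)\,b(z,t)=4^{-i}(1-1/t).$$
Every policy has $\pi[z]>0$ for some such $z$. The contribution of this $z$ is strictly less than $\pi[z]4^{-i}$. Changing the policy only after $z$ brings the contribution arbitrarily close to that number and leaves all other terms unchanged. $\square$

## 8 Average Reward

The utility in Proposition 14 was designed against the prior. We now show that existence can also fail for a standard objective. Regard the binary percepts as rewards, and let
$$u_{\rm av}(\omega):=\limsup_{n\to\infty}\frac1n\sum_{t\le n}e_t.$$
Its pessimistic extension vanishes on finite histories. So its Choquet value agrees with the death interpretation in which termination is followed by reward 0 forever.

**Theorem 15 (average-reward AIXI need not exist).** There is a reference machine $U$ such that no policy maximizes the Choquet value of $u_{\rm av}$ under $\xi=\sum_i2^{-K_U(i)}\mu_i$.

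**Proof idea.** Giving large weight to an environment that rewards delay is not enough in itself. Its incentives shrink with time, and the rest of the mixture may outweigh them. We therefore make the incentives depend on the optimal values of the whole mixture. An environment cannot compute these values. It can, however, require the agent to spell out an infinite path through a tree, where the existence of such a path depends on them.

We use three standard facts about relations on natural numbers [Sac90].

- The classes $\Sigma^1_1$ and $\Pi^1_1$ contain the arithmetical relations and are closed under conjunction, disjunction and number quantifiers.
- *Uniformization.* If $A(z,N)$ is $\Pi^1_1$, then there is a partial function $n$ with $\Pi^1_1$ graph that is defined exactly when $\exists N\,A(z,N)$, and then satisfies $A(z,n(z))$.
- *Normal form.* If $A(z)$ is $\Pi^1_1$, then there are uniformly computable trees $S_z\subseteq\mathbb N^*$ such that $A(z)$ holds exactly when $S_z$ has no infinite path.

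*Proof.* Throughout, $x$ denotes a nonempty action string.

*Step 1: reduction to action sequences.* For an environment $\xi$, define
$$Q(x):=\sup_\pi\int_{\langle x\rangle_1\mathcal H^\infty}u_{\rm av}\,dP_{\xi^\pi},\qquad f(\mathbf a):=\sum_{x\sqsubset\mathbf a}Q(x).$$
Note that $Q(x)\le\xi(\langle x\rangle_1)$.

A policy can play $\mathbf a$ until the first reward, and choose its continuations after the different $\langle x\rangle_1$ independently. Hence $V^*\ge\sup f$. Conversely, let $\lambda_\pi$ be the distribution of the actions of $\pi$ when it is fed only percept 0. Histories without any reward have utility zero, so
$$V^\pi\le\sum_x\pi[\langle x\rangle_1]\,Q(x)=\int f\,d\lambda_\pi.$$
It therefore suffices to arrange that $f$ does not attain its supremum.

*Step 2: the machine.* Fix a reference machine $U_0$. For an arbitrary index $j$, define a reference machine by $U(0):=j$ and $U(1^9p):=U_0(p)$. Its mixture is
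$$\xi=\rho+\tfrac12\mu_j,\qquad\rho:=2^{-9}\sum_{i\ne j}2^{-K_{U_0}(i)}\mu_i.$$
Thus $\rho(\epsilon)\le2^{-9}$. All objects below depend on $j$, and all definability claims are uniform in $j$.

Say that $x$ has *type* $(t,k)$, where $k\ge3$, if its first 1 is at position $t$ and $2^k\le\ell(x)-t<2^{k+1}$. Define the l.s.c. function
$$m(x):=\begin{cases}\rho(\langle x\rangle_1)+4^{-k}&\text{if }x\text{ has type }(t,k),\\0&\text{if }x\text{ has no type}.\end{cases}$$
Let $A_t$ be the set of action sequences beginning with $0^{t-1}1$. Each $\mathbf a\in A_t$ has $2^k$ prefixes of type $(t,k)$. By (1),
$$\tfrac14\le\sum_{x\sqsubset\mathbf a}m(x)\le\tfrac14+2^{-9}.\tag{10}$$

Call $x$ of type $(t,k)$ *marked* if $\rho(\langle x\rangle_1)\le2^{-k}$ and no proper prefix of the same type satisfies this inequality. Being marked is arithmetical. By (1), each $\mathbf a\in A_t$ has exactly one marked prefix of type $(t,k)$ for each $k\ge3$.

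*Step 3: deadlines.* Put
$$M(t):=\sup_{\mathbf a\in A_t}\sum_{x\sqsubset\mathbf a}\max\{Q(x),m(x)\}.$$
By bounded convergence, the integral in the definition of $Q(x)$ equals
$$\lim_{k\to\infty}\lim_{l\to\infty}\lim_{n\to\infty}\ \sum_{h\sqsupseteq\langle x\rangle_1,\ \ell(h)=n}\xi^\pi(h)\max_{k\le i\le l}\frac1i\sum_{t\le i}e_t.$$
This is arithmetical in a binary code for $\pi$. So for rational $q$, the relation $Q(x)>q$ is $\Sigma^1_1$.

The relation $M(t)>q$ is also $\Sigma^1_1$, since it is witnessed by a finite action string together with strict rational lower bounds on finitely many summands. Hence "$M(t)\le q$ for all $t>N$" is $\Pi^1_1$. By uniformization, let $n(q)$ select such an $N$ whenever one exists. For $k\ge3$, define the finite number
$$N_k:=\max\Big(\{k\}\cup\big\{n(q):q\in4^{-k-2}\mathbb Z\cap[0,1],\ n(q)\text{ is defined}\big\}\Big).$$
The relation $t\le N_k$ is $\Pi^1_1$, because the graph of $n$ is.

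Call $x$ *blocked* if it is marked, has type $(t,k)$, and $t\le N_k$. This relation is $\Pi^1_1$. So there are uniformly computable trees $S_x$ such that $x$ is blocked exactly when $S_x$ has no infinite path.

*Step 4: the environment.* Let $\kappa_x$ be the following deterministic computable environment. It stores a string $s\in\mathbb N^*$, initially empty. It gives reward 0 while reading actions, until it has read a block $0^n1$, and then appends $n$ to $s$.

- If now $s\notin S_x$, it gives reward 0 forever.
- Otherwise it gives reward 1 for the next $i^2$ steps, where $i$ is the time elapsed so far. It ignores the actions during these steps and then resumes reading.

If $x$ is not blocked, an agent that spells out an infinite path obtains $u_{\rm av}=1$. If $x$ is blocked, every action sequence receives only finitely many rewards and obtains $u_{\rm av}=0$.

For action strings $y$ and histories $g$, define
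$$\sigma(\langle y\rangle_0):=\sup_{\mathbf a\sqsupset y}\ \sum_{y\sqsubset x\sqsubset\mathbf a}m(x),\qquad\sigma(\langle x\rangle_1g):=m(x)\,\kappa_x(g).$$
This function is l.s.c., uniformly in $j$. It satisfies $\sigma(\langle y\rangle_0)\ge\sigma(\langle ya\rangle_0)+m(ya)$, and $\sigma(\epsilon)\le\frac12$ by (10). So $2\sigma$ is an environment. By the recursion theorem, fix $j$ with $\mu_j=2\sigma$. From now on, $\xi=\rho+\sigma$.

*Step 5: the supremum is not attained.* Both $Q(x)$ and $m(x)$ are at most $\rho(\langle x\rangle_1)+m(x)$. By (1) and (10),
$$\tfrac14\le M(t)\le\tfrac14+4^{-4}.\tag{11}$$
Let $M_\infty:=\limsup_tM(t)$. For the least multiple $q$ of $4^{-k-2}$ strictly above $M_\infty$, the number $n(q)$ is defined. Consequently,
$$t>N_k\quad\Longrightarrow\quad M(t)\le M_\infty+4^{-k-2}.\tag{12}$$

Let $k(t)$ be the least $k\ge3$ with $t\le N_k$. It exists because $N_k\ge k$, and it tends to infinity with $t$ because each $N_k$ is finite. We have
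$$M(t)\le M_\infty+4^{-k(t)-1}.\tag{13}$$
This follows from (11) if $k(t)=3$, and from (12) with $k=k(t)-1$ otherwise.

Now consider the penalty $\max\{Q(x),m(x)\}-Q(x)$. If $x$ is not blocked, then $\sigma$ alone ensures $Q(x)\ge m(x)$, and the penalty is zero. If $x$ is blocked and has type $(t,k)$, then $\sigma$ contributes nothing, so $Q(x)\le\rho(\langle x\rangle_1)=m(x)-4^{-k}$. Since $x$ is marked, the penalty then lies in $[4^{-k},2^{1-k}]$.

Any $\mathbf a\in A_t$ has exactly one blocked prefix with $k=k(t)$, none with smaller $k$, and at most one for each larger $k$. Its total penalty therefore lies in $[4^{-k(t)},2^{2-k(t)}]$. The lower bound and (13) give
$$f(\mathbf a)\le M(t)-4^{-k(t)}<M_\infty\quad\text{for all }\mathbf a\in A_t.$$
The only remaining sequence satisfies $f(0^\infty)\le\rho(\epsilon)<\frac14\le M_\infty$. The upper bound on the penalty gives
$$\sup_{\mathbf a\in A_t}f(\mathbf a)\ge M(t)-2^{2-k(t)},$$
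and the right side has limit superior $M_\infty$. So $\sup f=M_\infty$, and no action sequence attains it. $\square$

## 9 Discussion

For a Choquet agent with a universal mixture, boundedness and lower semicomputability of the utility suffice for an optimal policy. Every optimal policy collects all but $O(\Gamma_N)$ of its expected utility by time $N$. This is the tail bound that discounting by $2^{-K(t)}$ would enforce, and it cannot be improved in general. It gives a reason to keep the semimeasure loss and to value it pessimistically, since both normalization and optimism bring procrastination back.

These are statements about the agent's own expected utility. The constant in Theorem 8 depends on the prior weight of a self-referential environment and may be enormous. We make no claim that the resulting agent performs well in the true environment.

Wyeth and Hutter propose to study utilities higher in the arithmetic hierarchy. Proposition 14 shows that a general existence theorem already fails for differences of l.s.c. functions, so this study will need further assumptions or approximate optimality. Two questions about average reward remain open here. We do not know whether Theorem 15 holds for every reference machine, or whether it holds with the limit inferior in place of the limit superior.
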